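\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{construction}{Construction}
\newcommand{\F}{\mathbb{F}}

\title{Short Proofs for Generic Secure Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits two results of Huang and Bruck on restoring a lost share of a secret sharing scheme without a trusted dealer. The first is that a two-round protocol restores the share securely whenever it is a linear function of the helpers' symbols. We prove all three versions of this result at once, by solving one matrix equation for the keys. The second is a bandwidth lower bound for rate-optimal schemes, for protocols that securely evaluate a repair function. We obtain it, with a better constant, by averaging one entropy inequality. We also show, with a non-linear scheme, that the bound is false if the assumption that the protocol evaluates a repair function is dropped.
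\end{abstract}

\section{Introduction}
A secret sharing scheme stores a message on $n$ nodes so that it survives the loss of $r$ nodes and stays hidden from any $z$ of them. When a node fails, the others should be able to restore its share without weakening this secrecy and without communicating much.

The main result of Huang and Bruck \cite{HB} on this problem has two parts. The first (their Theorems 1--3) is that a two-round protocol securely repairs any scalar or vector scheme with a linear repair function. The second (their Theorem 4) is that secure repair of a rate-optimal scheme needs bandwidth at least
\begin{align}\label{eq:hb}
\frac{(n-1)W}{2(n-z-1)}.
\end{align}
Here the protocol is regarded as a way of securely evaluating a repair function, and $W$ is the size of the input to that function.

The protocol comes from secure multi-party computation \cite{BGW,CCD,FY}. Its security rests on the classical fact that $z$ shares of Shamir's scheme \cite{Sha} are uniform and, together with the message, determine the keys. Existing proofs develop this fact into a simulator \cite{AL}, into chains of entropy inequalities \cite{HB}, or, for the related enrollment protocol, into an analysis of the entries that a coalition is missing \cite{SW}. The last two split into cases according to whether the failed node is in the coalition. We use the same fact, but apply it to all helpers together, honest or not. One identity then accounts for what every node sees, including the failed node, and we need no simulator, entropy calculation or case analysis.

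The proof of \eqref{eq:hb} in \cite{HB} first determines the joint distribution of the shares. It then shows that any $z$ links at a helper reveal nothing about its input, picks the $z$ heaviest links, and counts twice. We replace all of this by one inequality, which says that a coalition could decode the message if it were given a few more links and what those links leave unknown about a few shares. The closest earlier argument is Sun's converse for secure summation of independent inputs \cite{Sun}, which corresponds to $r=1$. The idea of averaging over the links that a coalition does not see appears there, combined with Shearer's lemma. For $r>1$ the helpers' shares are dependent. We handle this by partitioning the nodes at random into three sets, and linearity of expectation suffices.

The paper is organized as follows. Section \ref{sec:2} proves Theorems 1--3 of \cite{HB} for the same protocols. Section \ref{sec:3} proves a lower bound for every secure repair protocol of a rate-optimal scheme, and deduces a sharper form of \eqref{eq:hb} for protocols that evaluate a repair function. The deduction uses a step that \cite{HB} asserts without proof, namely that the traffic of a helper determines its input; we prove it. The evaluation assumption appears in the discussion before Theorem 4 of \cite{HB} but not in its statement. Section \ref{sec:4}, which the proofs do not use, shows that the statement is false without it.

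\section{Generic secure repair in matrix form}\label{sec:2}
An $(n,k,r,z)$ secret sharing scheme over $\F_q^t$ randomly encodes a message $\bm m\in(\F_q^t)^k$, $k\ge1$, into shares $\bm c=(c_1,\dots,c_n)\in(\F_q^t)^n$. Any $n-r$ shares determine $\bm m$, and any $z$ shares are independent of $\bm m$. The encoder need not be linear. We write $c_A=(c_i)_{i\in A}$ and take logarithms to base $q$.

\begin{definition}\label{def:1}
\emph{(Secure repair scheme \cite{HB})} Node $e$ has lost its share, and each other node $i$, called a helper, holds $c_i$. Every node $i$ has coins $u_i$, independent of the other coins and of $(\bm m,\bm c)$. The nodes communicate in rounds over private pairwise links, each computing its messages from what it holds and has received. Let $d_i$ be everything that node $i$ receives, and call $\sigma_A=(c_A,u_A,d_A)$ the view of $A\subset[n]$. The protocol is a secure repair scheme if
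\begin{itemize}
\item (Repairability) $d_e$ determines $c_e$;
\item (Security) $\sigma_A$ is independent of $\bm m$ whenever $|A|=z$.
\end{itemize}
\end{definition}

Suppose that $c_e=Fx$, where $F$ is a fixed $t\times N$ matrix and each entry of $x\in\F_q^N$ is computed by one helper from its share. In a linear scheme such a relation exists whenever the helpers' shares determine $c_e$. We repair $\ell$ independent instances together, where $1\le\ell\le n-z$, and let $\bm m$ and $c_i$ refer to the whole batch. The $\ell$ vectors $x$ are the columns of an $N\times\ell$ matrix $X$. Thus each row of $X$ belongs to one helper, and $FX=c_e$.

\begin{construction}\label{con:1}
\emph{(The protocols of \cite{HB})} Let $q>\ell+z$. Choose a set $R\subset[n]$ of $\ell+z$ receivers and distinct non-zero $\alpha_j\in\F_q$, $j\in R$. Let $V=(\alpha_j^a)_{0\le a<\ell+z,\;j\in R}$ be their Vandermonde matrix.
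\begin{itemize}
\item[1)] Each helper draws its rows of a uniform $N\times z$ key matrix $U$ and computes its rows of $Y=[\,X\ \ U\,]V$. It sends the entries in column $j$ to receiver $j$.
\item[2)] Receiver $j$ now holds the column $Y_j$, and sends $FY_j$ to node $e$.
\item[3)] Node $e$ computes $FYV^{-1}=[\,FX\ \ FU\,]$ and reads off $c_e=FX$.
\end{itemize}
\end{construction}

Theorem 1 of \cite{HB} concerns the case $t=\ell=1$, Theorem 2 the case $t=1$, $\ell=n-z$, and Theorem 3 the case $\ell=n-z$ with arbitrary $t$.

\begin{theorem}\label{thm:1}
For every $(n,k,r,z)$ scheme with a relation $c_e=Fx$ as above, Construction \ref{con:1} meets both requirements of Definition \ref{def:1}.
\end{theorem}

\begin{proof}
Step 3 gives repairability. Let $|A|=z$, and let $Z$ consist of $z$ columns of $Y$, including all those indexed by $A\cap R$. Then
\[
Z=XP+UQ,
\]
where $P$ and $Q$ are submatrices of $V$. The matrix $Q=(\alpha_j^{\ell+a})_{0\le a<z}$ is Vandermonde up to non-zero column factors, so it is invertible. Hence $Z$ is uniform for every value of $(\bm m,\bm c)$.

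Besides its share and its column of $Y$, node $i$ sees only $[\,TX\ \ TU\,]$ for a fixed matrix $T$ such that $TX$ is a function of $c_i$. Indeed, for a helper $T$ selects its own rows, and for node $e$ we have $T=F$. But
\[
TU=\bigl(TZ-(TX)P\bigr)Q^{-1}.
\]
So $\sigma_A$ is a function of $(c_A,Z)$. This pair is independent of $\bm m$, because $c_A$ is independent of $\bm m$ and $Z$ is independent of $(\bm m,\bm c)$.
\end{proof}

The protocol sends at most $(N+t)(\ell+z)$ symbols. For $R=[n]$ it sends $(N+t)(n-1)$, since no node transmits to itself. The bandwidth per instance is then
\begin{align}\label{eq:up}
\frac{(n-1)(N+t)}{n-z}.
\end{align}
As $z/n\to0$, this is asymptotic to the cost $N+t$ of using a trusted dealer. We remark that a small field is no obstacle when enough instances are stored: $s$ symbols from $s$ instances can be treated as one symbol of $\F_{q^s}$, and the relation $c_e=Fx$ is preserved.

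\section{Lower bound on the repair bandwidth}\label{sec:3}
Let $v_{ij}$ be the record of all messages on the link $\{i,j\}$, and let $v_i=(v_{ij})_{j\ne i}$ be the traffic of node $i$. The bandwidth $\beta$ is the total number of symbols sent. As in \cite{HB}, we take $\bm m$ uniform and use only that $\beta\ge\sum_{i<j}H(v_{ij})$. We assume $n-z\ge2$, so that \eqref{eq:hb} is defined.

\begin{theorem}\label{thm:2}
For a rate-optimal scheme, i.e., one with $k=n-r-z$, every secure repair scheme satisfies
\[
\beta\ \ge\ \frac{n-1}{n-z+r-1}\Bigl(t+\sum_{i\ne e}I(c_i;v_i)\Bigr).
\]
\end{theorem}

\begin{proof}
Let $A,S\subset[n]$ be disjoint, with $|A|=z$ and $|S|=k$. Let $E$ be the set of links with an end in $S$ and no end in $A$. Then
\begin{align*}
kt\stackrel{(a)}{=}H(\bm m\,|\,\sigma_A)
\stackrel{(b)}{\le}H(c_S\,|\,\sigma_A)
\le H(v_E)+H(c_S\,|\,\sigma_A,v_E)
\stackrel{(c)}{\le}\sum_{\{i,j\}\in E}H(v_{ij})+\sum_{i\in S}H(c_i\,|\,v_i).
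\end{align*}
Step (a) is security, and (b) holds because $c_A,c_S$ are $n-r$ shares. For (c), a link at $i\in S$ either lies in $E$ or ends in $A$, and $\sigma_A$ determines all messages on links that end in $A$.

In particular $H(c_S)\ge kt$ for every $S$, so every share has entropy $t$. The inequality therefore reads
\[
\sum_{i\in S}I(c_i;v_i)\ \le\sum_{\{i,j\}\in E}H(v_{ij}).
\]
Now choose $(A,S)$ uniformly at random. A node lies in $S$ with probability $k/n$. Since $r$ nodes lie outside $A\cup S$, a link lies in $E$ with probability
\[
\frac{k(k-1)+2kr}{n(n-1)}=\frac kn\cdot\frac{n-z+r-1}{n-1}.
\]
Taking expectations gives the theorem, since $I(c_e;v_e)=t$ by repairability.
\end{proof}

To state \eqref{eq:hb}, we make its setting precise. A \emph{repair function} is a map $f:(\F_q^t)^{n-1}\to\F_q^t$ that sends the helpers' shares to $c_e$. Call two values $x,x'$ of argument $i$ equivalent if $f(x,y)=f(x',y)$ for all values $y$ of the other arguments. The class $w_i$ of $c_i$ is exactly what a dealer evaluating $f$ needs from helper $i$. The \emph{non-secure repair bandwidth} is the size of this input,
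\[
W=W(f)=\sum_{i\ne e}H(w_i).
\]

\begin{definition}\label{def:2}
\emph{(Evaluating a repair function)} A protocol evaluates $f$ if, on every tuple of helper inputs, node $e$ outputs the value of $f$. If $f$ is not linear, we also require the usual privacy condition of secure computation: for each helper $i$, the distribution of $v_i$ does not depend on the inputs of the other helpers.
\end{definition}

Every repair protocol whose messages and output are linear in the shares and in uniform coins evaluates a linear repair function, because a correct output cannot involve the coins. The next lemma is a standard cut-and-paste argument; compare \cite{CK}, \cite[Lemma 3]{DPP} and \cite[Lemma 1]{Sun}.

\begin{lemma}\label{lem:1}
If a protocol evaluates $f$, then $v_i$ determines $w_i$ for every helper $i$.
\end{lemma}

\begin{proof}
Take two executions with the same $v_i$, in which node $i$ has inputs $x$ and $x'$. Let $y$ be the other inputs in the first. In the first execution, replace the input and coins of node $i$ by those from the second. By induction on the rounds no message changes, so $f(x,y)=f(x',y)$. If $f$ is linear, this equality for one $y$ implies it for all $y$. Otherwise, privacy allows us to choose the first execution with any prescribed $y$.
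\end{proof}

\begin{theorem}\label{thm:3}
For a rate-optimal scheme, every secure repair scheme that evaluates a repair function of non-secure bandwidth $W$ satisfies
\[
\beta\ \ge\ \frac{(n-1)(W+t)}{n-z+r-1}\ \ge\ \frac{(n-1)W}{2(n-z-1)}.
\]
\end{theorem}

\begin{proof}
Both $c_i$ and $v_i$ determine $w_i$, so $I(c_i;v_i)\ge H(w_i)$. Apply Theorem \ref{thm:2}, and note that $r\le n-z-1$ because $k\ge1$.
\end{proof}

The same protocols of course obey the bound with $W$ replaced by its minimum over all repair functions.

We compare the bound with Construction \ref{con:1}. For a linear repair function $f=\sum_iF_ic_i$ of a rate-optimal scheme, the shares are uniform and so $W=\sum_i\operatorname{rank}F_i$. We may therefore take $N=W$ in \eqref{eq:up}. Theorem \ref{thm:3}, applied to a batch of instances, shows that \eqref{eq:up} is optimal among secure repair schemes evaluating $f$ up to the factor
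\[
1+\frac{r-1}{n-z}<2.
\]
For $r=1$ the factor is $1$. Repair is then a secure summation, whose optimal bandwidth was found by Sun \cite{Sun}.

\section{Secure repair without a repair function}\label{sec:4}
Definition \ref{def:1} asks for a correct output only on valid tuples of shares, so a secure repair scheme need not evaluate any function in the sense of Definition \ref{def:2}. Such a protocol can violate \eqref{eq:hb}, even when $W$ is minimized over all repair functions. In the example below, the lost share contains a pointer to the symbols needed for its own repair. The failed node hides the pointer with the masked queries used in private information retrieval from coded data \cite{TE}; see \cite{KKDY} for a related use of private queries in repair.

\begin{theorem}\label{thm:4}
For suitable $q$ and $t$, there is a non-linear rate-optimal $(61,54,6,1)$ scheme with a secure repair scheme for node $e=61$ such that $\beta<W(f)/2$ for every repair function $f$.
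\end{theorem}

\begin{proof}
Let $q$ be a large power of $2$. Let $G$ be a $5\times60$ Vandermonde matrix on distinct points, with first row all ones. The $60\times5$ matrices $D$ with $GD=0$ form a space of dimension $275$. Writing subscripts for rows, define for each $60\times5$ matrix $K$
\[
\phi_K(D)=G\,\bigl(\langle K_i,D_i\rangle\bigr)_{i\in[60]}\in\F_q^5 .
\]
Since $GD=0$, adding one vector $\rho$ to all rows of $K$ does not change $\phi_K(D)$.

Choose matrices $K^p$, $p\in\F_2^{10}$, and then a linear map $D\mapsto\mu(D)\in\F_q^{270}$, such that $D$ is determined by each of the following:
\begin{itemize}
\item[(i)] any $55$ of $D_1,\dots,D_{60},\phi_{K^p}(D)$, for each fixed $p$;
\item[(ii)] all the $\phi_{K^p}(D)$ together;
\item[(iii)] $\mu(D)$ and any single $D_i$ or $\phi_{K^p}(D)$.
\end{itemize}
These conditions follow from the non-vanishing of a bounded number of determinants of bounded degree. For large $q$ it thus suffices to satisfy each one separately. For (i), the columns of $D$ lie in a $[60,55]$ MDS code, so $55$ rows determine $D$. The $D$ that vanish on $54$ given rows are the matrices $\lambda y^{\mathsf T}$, $y\in\F_q^5$, where $\lambda$ is a fixed codeword of weight $6$. The map $\phi_K$ is injective on them if the six remaining rows of $K$ are the five unit vectors and zero. For (ii), the first coordinate of $\phi_K$ can be any linear functional, and $2^{10}\ge275$. For (iii), each $D_i$ and $\phi_{K^p}$ has rank $5$, so some $\mu$ completes it to a bijection.

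\emph{The scheme.} Encode $54$ message symbols and one key by the ramp version of Shamir's scheme, giving a word $\pi$ of a $[61,55]$ Reed--Solomon code. Let $p=p(\pi)$ be the first ten coordinates of $\pi_e$ in a basis over $\F_2$. Encode each of $M$ further blocks of $270$ message symbols by an independent uniform $D$ with $\mu(D)$ equal to that block, where $60$ divides $M$. Helper $i$ stores $\pi_i$ and every $D_i$. Node $e$ stores $\pi_e$ and every $\phi_{K^p}(D)$. Thus $t=1+5M$, and the message has $54t$ symbols. Any $55$ nodes recover $\pi$, hence $p$, and hence every $D$ by (i). By (iii), a single share is uniform whatever the message.

\emph{Secure repair.} First repair $\pi_e$ by Construction \ref{con:1}. Node $e$ then draws a uniform $\rho\in\F_q^5$ and sends the query $K^p_i+\rho$ to helper $i$. For each $D$, helper $i$ computes $x_i=\langle K^p_i+\rho,D_i\rangle$, and Construction \ref{con:1} with $F=G$ and $\ell=60$ delivers $Gx=\phi_{K^p}(D)$. By \eqref{eq:up}, $\beta=65M+O(1)$. As in the proof of Theorem \ref{thm:1}, the view of one node is a function of its share, its query (or $\rho$), and the matrices $Z$ of the separate calls. All of these except the share are jointly uniform given $(\bm m,\bm c)$, so the protocol is secure.

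\emph{Non-secure repair.} Fix any $f$, and split the helpers into ten groups of six. Let $\xi^j$ be a Reed--Solomon word supported on group $j$ and node $e$, scaled so that $p(\xi^j)$ is the $j$th unit vector. For helper $i$ in group $j$, let $w_i'$ be the value that $w_i$ takes when $\pi_i$ is replaced by $\pi_i+\xi^j_i$. It has the same distribution as $w_i$.

For $\epsilon\in\F_2^{10}$, consider the encoding with word $\pi+\sum_j\epsilon_j\xi^j$ and the same matrices $D$. Its pointer is $p+\epsilon$, and the input of each helper $i$ to $f$ is $w_i$ or $w_i'$. Hence the $w_i$ and $w_i'$ together determine $\phi_{K^{p'}}(D)$ for all $p'$, and by (ii) they determine all $M$ matrices $D$. So $2W(f)\ge275M$, that is, $W(f)/2\ge68.75M$. This exceeds $\beta$ for large $M$.
\end{proof}

\section{Concluding Remarks}
The security of generic repair follows from solving one linear equation for the keys. The lower bound for rate-optimal schemes follows from one entropy inequality and a random partition of the nodes. It takes the form \eqref{eq:hb} for protocols that evaluate a repair function, and it can fail in that form for other protocols.

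We leave two questions open. The scheme in Theorem \ref{thm:4} is non-linear, and we do not know whether \eqref{eq:hb}, with $W$ minimal, holds for all secure repair protocols of linear rate-optimal schemes. We also do not know whether the remaining factor $1+\frac{r-1}{n-z}$ can be removed when $r>1$.

\end{document}
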